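# Stable self-similar collapse of droplets in the deep quench limit of the three-dimensional Cahn–Hilliard system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Gilardi and Sprekels proved that the deep quench approximations of a viscous Cahn–Hilliard system with double obstacle potential have time derivatives that are uniformly bounded in $L^\infty(0,T;L^2)$. We show that, without viscosity, the limit system develops singularities in finite time. Our main result concerns the classical system with Neumann conditions in a smooth bounded domain of $\mathbb R^3$, with any $C^2$ control, including zero. For an $H^1$-open and dense set of initial data of prescribed mean in $(-1,1)$, a droplet of the mixed phase shrinks to a point at some time $t_*>0$. Up to a slowly varying amplitude, it approaches an explicit self-similar solution of radius $R(t_*-t)^{1/4}$, where $R\approx4.08$ is universal. The time derivative of the order parameter is unbounded in $L^p$ for every $p>3/2$, and the chemical potential is discontinuous. We also prove that the time derivative becomes unbounded in $L^2$ for uncontrolled fractional systems with data near a pure state. There the mobility operator is the power $2r$ of the Dirichlet Laplacian, $r>3/8$, and the domain is star-shaped if $r<1/2$.

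## 1 Introduction

In what follows, $\Omega\subset\mathbb R^3$ is a smooth bounded domain, $T>0$, and $Q:=\Omega\times(0,T)$. We study the regularity of solutions to
$$\partial_ty+A^{2r}\mu=0\quad\text{in }Q,\tag{1.1}$$
$$\tau\partial_ty+B^{2\sigma}y+\partial I_{[-1,1]}(y)+f_2'(y)\ni\mu+u\quad\text{in }Q,\tag{1.2}$$
$$y(0)=y_0\quad\text{in }\Omega.\tag{1.3}$$
The unknowns are the order parameter $y$ and the chemical potential $\mu$. The function $u$ is a given control, $\tau\ge0$ is the viscosity, and $A^{2r}$, $B^{2\sigma}$ are spectral powers of nonnegative selfadjoint operators. The indicator function $I_{[-1,1]}$ and the smooth function $f_2$ together form the double obstacle potential.

Well-posedness was established in [7]. In [8], Colli, Gilardi and Sprekels replaced $I_{[-1,1]}$ by a small multiple of the logarithmic entropy and proved that the resulting solutions $(\mu^\alpha,y^\alpha)$ converge in the deep quench limit $\alpha\searrow0$. For $\tau>0$ and $y_0\in D(B^{2\sigma})$ with $\|y_0\|_\infty<1$, they obtained the uniform bound
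$$\|\partial_ty^\alpha\|_{L^\infty(0,T;L^2(\Omega))}+\|\mu^\alpha\|_{L^\infty(0,T;D(A^{2r}))}\le C\tag{1.4}$$
(see [8, Thm. 3.1]). If $A$ is a Laplacian and $r>3/8$, this bound makes $\mu$ Hölder continuous in space. The error estimate and the optimality conditions of [8] also assume $\tau>0$.

We show that the viscosity in (1.4) prevents an actual singularity, which we describe precisely for the classical operators. Until the end of Section 5, we assume:

**(A1)** $A=B=-\Delta$ with homogeneous Neumann conditions, $r=\sigma=1/2$, and $\tau=0$.

**(A2)** $f_2\in C^3(\mathbb R)$, $f_2'$ has Lipschitz constant $L$, and $u\in C^2(\overline Q)$.

**(A3)** $y_0\in\mathcal Y:=\{y\in H^1(\Omega):|y|\le1,\ \operatorname{mean}y=c_0\}$, where $c_0\in(-1,1)$ is fixed.

The set $\mathcal Y$ carries the metric of $H^1(\Omega)$. For $u=0$ and a concave quadratic $f_2$, this is the model analyzed by Blowey and Elliott [4].

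Our main result is Theorem 5.3. For all $y_0$ in an open and dense subset of $\mathcal Y$, there is a point $(x_*,t_*)\in Q$ near which
$$1-y(x,t)\approx\beta(t)\,(t_*-t)^{1/2}\,F\Big(\frac{x-x_*}{(t_*-t)^{1/4}}\Big)\qquad\text{as }t\nearrow t_*.\tag{1.5}$$
After rescaling, the error tends to zero in $H^1\cap L^1$. The profile $F$ is explicit, radial and compactly supported, and it is independent of $\Omega$, $f_2$, $u$ and $y_0$. The amplitude $\beta$ varies slowly and stays between two positive constants. The rescaled chemical potential also converges, to a nonconstant profile.

Consequently, $\mu$ is discontinuous and (1.4) fails for $\tau=0$, even for smooth data with $\|y_0\|_\infty<1$ and on time intervals away from zero (Corollary 5.4). Theorem 6.1 proves the failure of (1.4) for a class of fractional systems, for every $r>3/8$ and $\sigma>0$.

The droplets constructed for Theorem 5.3 are small and collapse early, although the underlying criterion (Proposition 5.2) applies at any positive time. We do not claim that every singularity has the form (1.5), or that $\beta$ has a limit. We do not determine a profile in the fractional case.

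We now comment on earlier work. The deep quench limit for the classical operators was justified in [9]. A related one-dimensional obstacle problem was studied in [3] as a limit of thin film equations. Droplet collapse has been computed for a smooth potential in [2], and the obstacle model is used to simulate Ostwald ripening in [15]. In the sharp interface theory [13], a vanishing particle has a radius of order $(t_*-t)^{1/3}$. Formula (1.5) concerns a droplet that is already smaller than the width of an interface. The closest rigorous analogues known to us describe the melting of radial bodies in the Stefan problem [10, 11], which is of second order. We know of no earlier proof of self-similar collapse for (1.1)–(1.3).

Several classical ideas enter the proof. Measuring the distance to a family of exact solutions, with coercivity transverse to that family, is the modulation method (see, e.g., [14]). The localization belongs to the circle of energy methods for free boundaries [1] and uses a De Giorgi iteration. We also use the quadratic barrier for the obstacle problem [6] and Kinnunen's argument for maximal functions [12]. The ingredients specific to the present system are the profile, a trace identity that yields its spectral gap by hand, and a local $H^{-1}$ identity in which the positivity of the Poisson kernel replaces the missing comparison principle.

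Section 2 collects properties of the state system. The profile and its stability are treated in Section 3, and the localization tools in Section 4. Section 5 contains the main theorem, and Section 6 deals with fractional operators.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_p$ for the norm of $L^p$. The open ball of radius $\rho$ about $x$ is $D_\rho(x)$, and $D_\rho:=D_\rho(0)$. Limits and monotonicity of functions defined for almost every time are understood up to null sets.

## 2 Auxiliary results on the state system

Put
$$k:=u-f_2'(y),\qquad m:=\mu+k .$$
By [7, Thm. 2.6], there is a solution with $y\in H^1(0,T;H^1(\Omega)^*)\cap L^\infty(0,T;H^1(\Omega))$, $y(t)\in\mathcal Y$, and $\mu\in L^2(0,T;H^1(\Omega))$. Both $y$ and $\nabla\mu$ are unique. For almost every time,
$$\langle\partial_ty,\phi\rangle+(\nabla\mu,\nabla\phi)=0\quad\forall\phi\in H^1(\Omega),\tag{2.1}$$
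$$(\nabla y,\nabla(y-\phi))\le(m,y-\phi)\quad\forall\phi\in H^1(\Omega)\text{ with }|\phi|\le1.\tag{2.2}$$
On functionals of zero mean, let $\|\cdot\|_{-1}$ be the Hilbert norm dual to $\|\nabla\cdot\|$. We set
$$S(t):=\|\partial_ty(t)\|_{-1}=\|\nabla\mu(t)\|,\qquad\mathcal E(y):=\int_\Omega\Big(\frac12|\nabla y|^2+f_2(y)\Big).$$
Since $\|w\|^2\le\|\nabla w\|\,\|w\|_{-1}$ for $w$ of zero mean, $\mathcal E$ is semiconvex on $\mathcal Y$ with respect to $\|\cdot\|_{-1}$. The chain rule for subdifferentials [5, Lem. 3.3] shows that $\mathcal E(y)$ is absolutely continuous on $[0,T]$, with
$$\frac d{dt}\mathcal E(y)=-S^2+\langle\partial_ty,u\rangle.\tag{2.3}$$

**Lemma 2.1.** *The following statements hold with constants $c,C$ independent of $y_0$.*

(i) *The map $y_0\mapsto y$ is continuous from $\mathcal Y$ to $C^0([0,T];H^1(\Omega)^*)\cap L^2(0,T;H^1(\Omega))$.*

(ii) *The function $e^{-ct}(1+S(t))$ is nonincreasing, and $\partial_ty\in L^2(t_0,T;H^1(\Omega))$ for every $t_0>0$. If $y_0$ satisfies (2.2) with $m=\mu_0+u(0)-f_2'(y_0)$ for some $\mu_0\in H^1(\Omega)$, then $1+S(t)\le e^{ct}(1+\|\nabla\mu_0\|)$.*

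(iii) *For almost every $t$, we have $\|\mu\|_{H^1}+\|y\|_{W^{2,6}}\le C(1+S)$ and*
$$-\Delta y=m\,\mathbf 1_{\{|y|<1\}},\qquad m\ge0\ \text{ a.e. in }\{y=1\}.\tag{2.4}$$
*In particular, $y$ is continuous on $\overline\Omega\times(0,T]$, and $\mu$ is unique.*

(iv) *For every $t_*\in(0,T]$,*
$$\lim_{t\nearrow t_*}\Big\|\mu(t)-\frac1{t_*-t}\int_t^{t_*}\mu(s)\,ds\Big\|_{H^1(\Omega)}=0.$$

*Proof.* The difference $w$ of two solutions with controls $u_1,u_2$ satisfies
$$\frac d{dt}\|w\|_{-1}^2+\|\nabla w\|^2\le L^2\|w\|_{-1}^2+2\|\nabla(u_1-u_2)\|\,\|w\|_{-1}.$$
This gives (i). Applied to $y(\cdot+h)-y$, it gives the first two assertions of (ii). For the third, note that $y_0$ is a stationary solution with control $u(0)+\mu_0$ and zero chemical potential. Hence $\limsup_{h\searrow0}h^{-1}\|y(h)-y_0\|_{-1}\le\|\nabla\mu_0\|$, and the estimate for $y(\cdot+h)-y$ can be started at time zero.

Testing (2.2) with the constants $c_0\pm(1-|c_0|)$ yields
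$$\|\nabla y\|^2+(1-|c_0|)\Big|\int_\Omega m\Big|\le(m,y-c_0)\le C\|\nabla m\|\le C(1+S+\|\nabla y\|).$$
Thus $\|m\|_{H^1}+\|\mu\|_{H^1}\le C(1+S)$. The standard $W^{2,6}$ estimate for the elliptic obstacle problem (2.2) gives the bound for $y$ and (2.4). The open set $\{|y(t)|<1\}$ is nonempty, so (2.4) determines the additive constant in $\mu$.

For (iv), let $S_*:=\lim_{t\nearrow t_*}S(t)$ and $q(t):=(y(t_*)-y(t))/(t_*-t)$. Then $\limsup\|q(t)\|_{-1}\le S_*$. We take $\phi=y(t_*)$ in (2.2) and use semiconvexity and (2.3):
$$\begin{aligned}(t_*-t)\,(\partial_ty(t),q(t))_{-1}&=(\mu(t),y(t)-y(t_*))\\&\ge\mathcal E(y(t))-\mathcal E(y(t_*))+(u(t),y(t_*)-y(t))-O((t_*-t)^2)\\&=\int_t^{t_*}S^2\,ds+O((t_*-t)^2).\end{aligned}$$
It follows that $\|\partial_ty(t)-q(t)\|_{-1}\to0$, which is the assertion for the gradient. Now choose a smooth $\psi$ with $\int\psi=1$ and compact support in $\Omega\cap\{|y(t_*)|<1\}$. By (2.4), $(\mu,\psi)=-(y,\Delta\psi)-(k,\psi)$ is continuous near $t_*$. Poincaré's inequality completes the proof. $\square$

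## 3 The self-similar droplet and its stability

In this section we work in $\mathbb R^3$. Let $N:=(-\Delta)^{-1}$ be the Newtonian potential, and let $\mathcal H$ be the dual of $\dot H^1(\mathbb R^3)$, with inner product $(v,w)_*:=(\nabla Nv,\nabla Nw)$. Recall that $L^{6/5}\subset\mathcal H$. We put
$$\mathcal K:=\{v\in H^1(\mathbb R^3)\cap L^1(\mathbb R^3):v\ge0\}.$$

Define the entire function
$$p(X):=\sum_{j\ge0}(-1)^jp_jX^j,\qquad p_0=1,\qquad p_{j+1}=\frac{p_j}{4(4j+3)(4j+4)(4j+5)}.$$
For $0<X\le280$, the estimates for alternating series give
$$1-\frac X{240}<p(X)<1-\frac X{240}+\frac{X^2}{483840},\qquad p'(X)<-\frac1{240}+\frac{2X}{483840}<0.$$
Hence $p$ has a first positive zero $R^4$, this zero is simple, and
$$240<R^4<280.\tag{3.1}$$
Numerically $R^4\approx276.4$, but only (3.1) will be used. With $\varrho=|x|$ and a constant $c_F>0$, let
$$F(x):=2c_F\,\varrho^2\int_\varrho^Rp(s^4)\,s^{-3}\,ds\quad\text{in }D_R,\qquad F:=0\quad\text{elsewhere},$$
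$$Z:=\tfrac14\,x\cdot\nabla F-\tfrac12F,\qquad M:=1+NZ .$$

**Lemma 3.1.** *The function $F$ is smooth on $\overline{D_R}$, positive in $D_R$, and of class $C^{1,1}(\mathbb R^3)$. For a suitable $c_F$, which is fixed from now on,*
$$NZ-\Delta F+1=M\,\mathbf 1_{\{F=0\}}.\tag{3.2}$$
*The function $M$ is strictly increasing in $\varrho$, and $\kappa:=M|_{\varrho=R}\in(0,1)$.*

*Proof.* Termwise integration gives, in $D_R$,
$$F=c_F\sum_{j\ge0}\frac{(-1)^jp_j}{1-2j}\big(\varrho^{4j}-R^{4j-2}\varrho^2\big),\qquad Z=-\frac{c_F}2\,p(\varrho^4)<0 .$$
Since $\Delta^2\varrho^n=(n+1)n(n-1)(n-2)\varrho^{n-4}$, the recursion for $p_j$ says that $\Delta^2F=-Z$. At $\varrho=R$ we have $F=F'=0$ and $F''=-8c_FR^2p'(R^4)>0$.

Thus $G:=\Delta F$ satisfies $G'>0$ on $(0,R]$ and $G(R)>0$. Extend it by $G(R)+RG'(R)(1-R/\varrho)$ for $\varrho>R$. The extension is $C^1$ and solves $-\Delta G=Z$ in $\mathbb R^3$. Choosing $c_F$ so that $G(\infty)=1$, we obtain $G=M$. $\square$

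We introduce
$$F_{z,\ell}(x):=\ell^2F\Big(\frac{x-z}\ell\Big),\qquad\mathcal M:=\{F_{z,\ell}:z\in\mathbb R^3,\ \ell>0\},\qquad V(\cdot,s):=F_{0,(-s)^{1/4}}\quad(s<0).$$
Note that $\|F_{z,\ell}\|_*=\ell^{9/2}\|F\|_*$. By (3.2),
$$N\partial_sV-\Delta V+1=M\big(x/(-s)^{1/4}\big)\,\mathbf 1_{\{V=0\}}.\tag{3.3}$$
The tangent space of $\mathcal M$ at $F$ is $\mathcal T:=\operatorname{span}\{Z,\partial_1F,\partial_2F,\partial_3F\}\subset H^1_0(D_R)$.

**Lemma 3.2.** *If $g\in H_0^1(D_R)$ is orthogonal to $\mathcal T$ in $\mathcal H$, then $\|\nabla g\|^2\ge\frac{17}8\|g\|_*^2$.*

*Proof.* Let $\mathcal R(g):=\|\nabla g\|^2/\|g\|_*^2$. Differentiating (3.3) in $s$ and in $x_i$ at $s=-1$, we find, in $D_R$,
$$\Delta Z=N\big(\tfrac14x\cdot\nabla Z+\tfrac12Z\big),\qquad\Delta\partial_iF=N\big(\tfrac14x\cdot\nabla\partial_iF-\tfrac14\partial_iF\big).$$
Scaling gives $(x\cdot\nabla g,g)_*=-\frac52\|g\|_*^2$ for $g\in H^1_0(D_R)$. Therefore
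$$\mathcal R(Z)=\tfrac18,\qquad\mathcal R(\partial_iF)=\tfrac78.\tag{3.4}$$

Both quadratic forms in $\mathcal R$, and the orthogonality conditions, decouple in an expansion in spherical harmonics. Fix a harmonic of degree $n$, and let $\nu_{n,1}\le\nu_{n,2}\le\dots$ be the min–max values of $\mathcal R$ in its sector. Their reciprocals are the eigenvalues of the product of $N$ with the Dirichlet Green operator of $D_R$. On $L^2((0,R),\varrho^2d\varrho)$, these are Hilbert–Schmidt operators whose symmetric kernels are, for $\varrho<s$,
$$\frac{\varrho^ns^{-n-1}}{2n+1}\qquad\text{and}\qquad\frac{\varrho^n\,(s^{-n-1}-s^nR^{-2n-1})}{2n+1}.$$
The trace of the product is the integral of the product of the kernels, so that
$$\sum_i\frac1{\nu_{n,i}}=\frac2{(2n+1)^2(2n+3)}\int_0^R\Big(s^3-\frac{s^{2n+4}}{R^{2n+1}}\Big)ds=\frac{R^4}{2(2n+1)(2n+3)(2n+5)}.\tag{3.5}$$

If $n\ge2$, then (3.1) and (3.5) give $\nu_{n,1}\ge630/280=9/4$.

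If $n=1$, then $\nu_{1,1}\le7/8$ by (3.4). Hence $1/\nu_{1,2}\le\frac43-\frac87=\frac4{21}$.

If $n=0$, we use a test function. On the unit ball, $g=1-\varrho^2$ has $\|\nabla g\|^2=4\pi\cdot\frac45$ and
$$\|g\|_*^2=4\pi\Big[\int_0^1\Big(\frac\varrho3-\frac{\varrho^3}5\Big)^2\varrho^2\,d\varrho+\frac4{225}\Big]=4\pi\cdot\frac8{315}.$$
Thus $1/\nu_{0,1}\ge2R^4/63$, and $1/\nu_{0,2}\le R^4(\frac1{30}-\frac2{63})=R^4/630\le\frac49$.

Finally, two nonzero $\mathcal H$-orthogonal functions of one sector satisfy $\mathcal R(g_1)+\mathcal R(g_2)\ge\nu_{n,2}$. Indeed, the left-hand side is the trace of a nonnegative $2\times2$ matrix whose largest eigenvalue is at least $\nu_{n,2}$. By (3.4), on the orthogonal complement of $\mathcal T$ we get $\mathcal R\ge\frac94-\frac18$ for $n=0$, and $\mathcal R\ge\frac{21}4-\frac78$ for $n=1$. $\square$

For $W\in\mathcal M$, $v\in\mathcal K$ and $w=v-W$, we put
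$$\mathcal Q_W(w):=\|\nabla w\|^2+\frac\kappa2\int_{\{W=0\}}w .$$
The last integrand is nonnegative.

**Lemma 3.3.** *There is $\varepsilon_0>0$ with the following property. If $W=F_{z,\ell}$ is an $\mathcal H$-nearest point of $\mathcal M$ to $v\in\mathcal K$, and $\|w\|_*\le\varepsilon_0\ell^{9/2}$, then $\mathcal Q_W(w)\ge2\ell^{-4}\|w\|_*^2$.*

*Proof.* By scaling we may take $W=F$, so that $w\perp\mathcal T$. Suppose that the inequality fails for a sequence $w_n$ with $\varepsilon_n:=\|w_n\|_*\to0$. Then $g_n:=w_n/\varepsilon_n$ satisfies
$$\|\nabla g_n\|^2\le2,\qquad\|g_n\|_{L^1(\mathbb R^3\setminus D_R)}\le4\varepsilon_n/\kappa .$$
Interpolation with $L^6$ shows that $g_n\to0$ in $L^{6/5}(\mathbb R^3\setminus D_R)$. By Rellich's theorem, a subsequence converges in $L^{6/5}(\mathbb R^3)$, and hence in $\mathcal H$, to some $g\in H^1_0(D_R)$. We have $\|g\|_*=1$, $g\perp\mathcal T$ and $\|\nabla g\|^2\le2$, which contradicts Lemma 3.2. $\square$

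**Theorem 3.4.** *There are universal constants $\varepsilon_1,C_1>0$, with $8C_1\varepsilon_1\le\|F\|_*$, such that the following holds. Let $0<\varepsilon,\delta\le\varepsilon_1$, $I:=[t_0,t_0+2\ell_0^4]$ and $D:=D_{2R\ell_0}(z_0)$. Let $b\in L^\infty(\mathbb R^3\times I)$ satisfy $b\ge1-\kappa/2$ everywhere and $|b-1|\le\delta$ in $D\times I$.*

*Suppose that $v\in W^{1,\infty}(I;\mathcal H)$ and $\|v(t_0)-F_{z_0,\ell_0}\|_*\le\varepsilon\ell_0^{9/2}$. Suppose also that, for almost every $t$, we have $v(t)\in\mathcal K$ and*
$$(\partial_tv,v-\phi)_*+(\nabla v,\nabla(v-\phi))+\int b\,(v-\phi)\le\delta\|v\|_*^{1/9}\|v-\phi\|_*\tag{3.6}$$
*for all $\phi\in\mathcal K$ supported in $D$.*

*Then there are $t_*$ in the interior of $I$ and $x_*$ with $|x_*-z_0|\le C_1(\varepsilon+\delta)\ell_0$ such that*
$$e(t):=(t_*-t)^{-9/8}\,\big\|v(t)-F_{x_*,(t_*-t)^{1/4}}\big\|_*$$
*satisfies $e\le C_1(\varepsilon+\delta)$ on $[t_0,t_*)$ and $\limsup_{t\nearrow t_*}e(t)\le C_1\delta$.*

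*Proof.* All constants in this proof are universal.

**Step 1: two preliminary facts.** Let $W$ be a space-time translate of $V$ that, at the time considered, has scale $\ell$ and support in $D$. Put $w:=v-W$. We take $\phi=W$ in (3.6) and subtract (3.3) tested with $w$.

On $\{W=0\}$, we have $w\ge0$, and the sum of $b-1$ and the right-hand side of (3.3) is at least $\kappa/2$. On the remaining set we use $\int_{\{W>0\}}|w|\le C\ell^{5/2}\|\nabla w\|$. Young's inequality gives
$$(\partial_tv-\partial_tW,w)_*+\tfrac34\mathcal Q_W(w)\le C\delta^2\ell^5+\delta\|v\|_*^{1/9}\|w\|_*.\tag{3.7}$$

Next, the map $(z,\ell)\mapsto F_{z,\ell}\in\mathcal H$ is an injective $C^1$ immersion. The norm of $F_{z,\ell}$ determines $\ell$, and $F_{z,\ell}\rightharpoonup0$ as $|z|\to\infty$ with $\ell$ bounded. Hence every element close to $F$ has a nearest point in $\mathcal M$. Moreover,
$$|z|+|\ell-1|\le C\|F_{z,\ell}-F\|_*\tag{3.8}$$
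whenever the right-hand side is small.

**Step 2: contraction over half a lifetime.** The hypotheses are invariant under translations and under $v\mapsto\ell^{-2}v(\ell x,\ell^4t)$. We therefore take $t_0=0$, $z_0=0$ and $\ell_0=1$. Let $e_0:=\|v(0)-F\|_*$, and suppose that $\eta:=e_0+\delta$ is small.

We apply (3.7) with $W(t)=F_{0,(1-t)^{1/4}}$ and use $\|v\|_*^{1/9}\le C(1+\|w\|_*)$. Gronwall's lemma yields
$$\|v(t)-F_{0,(1-t)^{1/4}}\|_*\le C\eta\qquad\text{for }0\le t\le\tfrac12.\tag{3.9}$$
By (3.8), every nearest point $F_{z,\ell}$ to $v(t)$ satisfies
$$|z|+|\ell^4-(1-t)|\le C\eta.\tag{3.10}$$

The distance $d(t)$ from $v(t)$ to $\mathcal M$ is Lipschitz continuous. Fix a time $t$ at which $d$ and $v$ are differentiable and (3.6) holds. Let $W$ be the translate of $V$ that passes through a nearest point at time $t$. Then $\|v(s)-W(s)\|_*^2-d(s)^2$ has a minimum at $s=t$, so that its derivative vanishes there. From (3.7), (3.10) and Lemma 3.3 we obtain
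$$(d^2)'\le-3\ell^{-4}d^2+C\delta^2+C\delta d\le-\frac5{2(1-t)}\,d^2+C\delta^2 .$$
Thus $d(1/2)^2\le2^{-5/2}e_0^2+C\delta^2$.

Let $F_{z_1,\ell_1}$ be a nearest point at $t_1:=1/2$, and put $e_1:=\ell_1^{-9/2}d(t_1)$. By (3.10), $e_1^2\le2^{-1/4}(1+C\eta)e_0^2+C\delta^2$. For small $\eta$, this implies
$$e_1\le\tfrac{19}{20}\,e_0+C\delta.\tag{3.11}$$

**Step 3: iteration.** By (3.10), the ball and the time interval associated with $(z_1,\ell_1,t_1)$ lie in $D$ and $I$. If $\varepsilon_1$ is small, Step 2 can thus be repeated indefinitely. We obtain $z_j$, $\ell_j$ and $t_{j+1}=t_j+\ell_j^4/2$, with $e_j\le(19/20)^j\varepsilon+C\delta$.

Let $\eta_j:=\delta+\sup_{i\ge j}e_i$. For $i\ge j$,
$$\ell_{i+1}^4=\ell_i^4\big(\tfrac12+O(\eta_j)\big),\qquad|z_{i+1}-z_i|\le C\eta_j\ell_i .$$
Hence $t_j\to t_*$ and $z_j\to x_*$, with $t_*-t_j=\ell_j^4(1+O(\eta_j))$ and $|x_*-z_j|\le C\eta_j\ell_j$. By (3.9), $e\le C\eta_j$ on $[t_j,t_{j+1}]$. The assertion follows after decreasing $\varepsilon_1$ once more. $\square$

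**Remark 3.5.** Since $e\le\|F\|_*/4$, the time $t_*$ is the first zero of $v$. No regularity of the free boundary of $v$ has been used.

## 4 Persistence of pure phases

To apply Theorem 3.4, we have to separate a droplet from the rest of the mixed region. For a solution $y$, a ball $D\subset\Omega$ and an interval $I$, let
$$U(D,I):=\sup_{t\in I}\|1-y(t)\|_{H^{-1}(D)}^2+\int_I\int_D\big(|\nabla y|^2+1-y\big),$$
where $H^1_0(D)$ is normed by $\|\nabla\cdot\|$.

**Lemma 4.1.** *Given $K,b_1>0$, there is $\rho_0>0$ such that, for every $\rho\in(0,\rho_0]$, some $\varepsilon>0$ has the following property. Let $D_{2\rho}(z)\subset\Omega$, $I=[t_0,t_1]\subset[0,T]$ and $0<h\le1$. Suppose that, for almost every $t\in I$,*

- *$S(t)\le K$, and $y(t)>-1$ in $D_{2\rho}(z)$;*
- *the average of $m(t)$ over $\partial D_s(z)$ is at least $b_1$ for $\rho<s<2\rho$.*

*If $U(D_{2\rho}(z),I)\le\varepsilon h^{9/4}$, then $y=1$ in $D_\rho(z)\times[t_0+h,t_1]$. If $U(D_{2\rho}(z),I)\le\varepsilon$ and $y(t_0)=1$ in $D_{2\rho}(z)$, then $y=1$ in $D_\rho(z)\times I$.*

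*Proof.* Let $z=0$, $v:=1-y$ and $X_s(t):=\|v(t)\|^2_{H^{-1}(D_s)}$. Denote by $P_sg$ the harmonic function in $D_s$ with the same trace as $g$. Since $\partial_tv=-\Delta\mu$,
$$\frac12X_s'=\int_{D_s}v\,(\mu-P_s\mu)=\int_{D_s}v\,\big(m-P_sm^++P_sm^--(k-P_sk)\big).$$
By (2.4), $vm=v\Delta v$. The Poisson kernel of $D_s$ satisfies
$$\frac{s-|x|}{16\pi s^3}\le\frac{s^2-|x|^2}{4\pi s|x-\zeta|^3}\le\frac1{|x-\zeta|^2}.$$
In particular, $P_sm^+\ge b_1(s-|x|)/(4s)$. Lemma 2.1(iii) gives $\|\Delta k\|_6\le C(K)$, whence $|k-P_sk|\le C(K)s^{1/2}(s-|x|)$. If $\rho_0$ is small, we conclude that
$$\frac12X_s'+\int_{D_s}\big(|\nabla v|^2+(s-|x|)v\big)\le\int_{\partial D_s}v|\nabla v|+\int_{D_s}v(x)\int_{\partial D_s}\frac{m^-(\zeta)}{|x-\zeta|^2}\,d\zeta\,dx.\tag{4.1}$$

From now on, $C$ may depend on $K$, $b_1$ and $\rho$, but not on $h$ or $j$. Put
$$s_j:=\rho(1+2^{-j}),\quad\lambda_j:=\frac{s_j-s_{j+1}}4,\quad\theta_j:=t_0+h(1-2^{-j}),\quad U_j:=U(D_{s_j},[\theta_j,t_1]).$$
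Suppose that $0<U_j\le1$, and let $t\ge\theta_j$. The gradient of $v$ is bounded in $C^{0,1/2}$. Mollification at a scale $\lambda\le\lambda_j$ therefore gives $|\nabla v|\le C\lambda^{1/2}+C\lambda^{-7/2}U_j^{1/2}$ in $D_{s_j-\lambda_j}$. With $\lambda=\lambda_jU_j^{1/8}$, we get
$$\|\nabla v\|_{L^\infty(D_{s_j-\lambda_j})}\le C^{j+1}U_j^{1/16}.$$

By (2.4), $\Delta v=m$ on $\{m<0\}$. Hence $\int\chi(m^-)^2=\int\nabla(\chi m^-)\cdot\nabla v$ for every cutoff function $\chi$. Since $m$ is bounded in $H^1$, interpolation between $L^2$ and $L^6$ yields
$$\|m^-\|_{L^4(D_{s_j-2\lambda_j})}\le C^{j+1}U_j^{1/128}.$$
As $|x|^{-2}\in L^{4/3}_{\rm loc}$, the average of the right-hand side of (4.1) over $s\in(s_{j+1}+\lambda_j,s_{j+1}+2\lambda_j)$ is at most $C^{j+1}U_j^{1/128}\int_{D_{s_j}}v$.

Moreover, with norms taken in $D_{s_j}$, Sobolev's inequality and $0\le v\le2$ give
$$X_{s_j}\le C\|v\|_1^{8/5}\|v\|_6^{2/5}\le C\Big(\int_{D_{s_j}}\big(|\nabla v|^2+v\big)\Big)^{9/5}.$$
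Thus $\int_{\theta_j}^{t_1}X_{s_j}\,dt\le CU_j^{1+4/9}$.

We multiply (4.1) by a function of time that increases linearly from $0$ at $\theta_j$ to $1$ at $\theta_{j+1}$ and then stays constant. Integrating in time and averaging in $s$, we obtain
$$U_{j+1}\le C^{j+1}\big(U_j^{1/128}+h^{-1}U_j^{4/9}\big)U_j .$$
Hence $\widetilde U_j:=h^{-9/4}U_j$ satisfies $\widetilde U_{j+1}\le C^{j+1}\widetilde U_j^{129/128}$ as long as $\widetilde U_j\le1$. It tends to zero if $\widetilde U_0$ is small, which proves the first assertion. For the second, take $\theta_j=t_0$ and omit the cutoff in time. $\square$

The next lemma bounds the capacity of a droplet.

**Lemma 4.2.** *Let $v\in W^{2,6}(\mathbb R^3)$ be nonnegative and compactly supported, and let $n\in\dot H^1(\mathbb R^3)$. Suppose that $\Delta v\ge\frac12-|n|$ a.e. in $\{v>0\}$. Then there is $\Pi\in\dot H^1(\mathbb R^3)$ with $\Pi=1$ in $\{v>0\}$ and $\|\nabla\Pi\|\le C\|\nabla n\|$, where $C$ is universal.*

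*Proof.* Let
$$n^\sharp(x):=\sup_{s>0}\Big(|D_s|^{-1}\int_{D_s(x)}|n|^{7/4}\Big)^{4/7}.$$
This operation is sublinear, commutes with translations, and is bounded on $L^2$ and $L^6$. As in [12], difference quotients show that $\|\nabla n^\sharp\|\le C\|\nabla n\|$.

We claim that $n^\sharp(x)\le\gamma$ implies $v(x)=0$ if the universal constant $\gamma$ is small. Assume that $v\le s^2/48$ in $D_s(x)$, which is true for large $s$. Let $\psi\in H^1_0(D_s(x))$ solve $-\Delta\psi=|n|$. Since $7/4>3/2$, we have $0\le\psi\le C\gamma s^2\le s^2/192$.

For $x'\in D_{s/2}(x)$, the function $v-\psi-|\cdot-x'|^2/12$ is subharmonic in $D_s(x)\cap\{v>0\}$ and nonpositive on its boundary. Thus $v(x')\le\psi(x')\le(s/2)^2/48$. Iteration proves the claim, and we take $\Pi:=\min\{1,n^\sharp/\gamma\}$. $\square$

## 5 Collapse of droplets and the deep quench approximation

**Definition 5.1.** We call $(x_*,t_*)\in Q$ a *collapse point* if there are a ball $D\subset\Omega$ containing $x_*$ and a function $\beta$, defined for $t<t_*$ close to $t_*$, such that $v:=(1-y)\mathbf 1_D$ and $\beta$ have the following properties.

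(a) For $t$ close to $t_*$, we have $v(t)\ne0$ if $t<t_*$ and $v(t)=0$ if $t\ge t_*$. The support of $v(t)$ shrinks to $\{x_*\}$ as $t\nearrow t_*$.

(b) The function $\beta$ is locally Lipschitz continuous, lies between two positive constants, and satisfies $(t_*-t)\beta'(t)\to0$.

(c) Put $\beta_\ell:=\beta(t_*-\ell^4)$ and
$$v_\ell(x,s):=\frac{v(x_*+\ell x,t_*+\ell^4s)}{\beta_\ell\,\ell^2},\qquad m_\ell(x,s):=\frac{m(x_*+\ell x,t_*+\ell^4s)}{\beta_\ell}.$$
For every compact interval $J\subset(-\infty,0)$ and every ball $O$, as $\ell\searrow0$,
$$v_\ell\to V\quad\text{in }C^0\big(J;H^1(\mathbb R^3)\cap L^1(\mathbb R^3)\big),\tag{5.1}$$
$$m_\ell\to M\big(x/(-s)^{1/4}\big)\quad\text{in }L^2(J;H^1(O)),\tag{5.2}$$
$$\mathbf 1_{\{v_\ell>0\}}\to\mathbf 1_{\{|x|<R(-s)^{1/4}\}}\quad\text{in }L^1(O\times J).\tag{5.3}$$

**Proposition 5.2.** *There is a universal $\varepsilon_2\in(0,1/2)$ with the following property. Let $D_{4\rho}(x_0)\subset\Omega$, $R\ell_0\le\rho$, $b_0>0$ and $I:=[t_0,t_0+2\ell_0^4]\subset(0,T]$. Suppose that, for $t\in I$,*
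$$y>-1\ \text{ in }D_{4\rho}(x_0),\qquad y=1\ \text{ in }D_{4\rho}(x_0)\setminus D_{2\rho}(x_0).$$
*Suppose also that $v:=(1-y)\mathbf 1_{D_{4\rho}(x_0)}$ and $b:=m-N\partial_tv$ satisfy*
$$|b-b_0|\le\varepsilon_2b_0\ \text{ a.e. in }D_{3\rho}(x_0)\times I,\qquad\|b_0^{-1}v(t_0)-F_{x_0,\ell_0}\|_*\le\varepsilon_2\ell_0^{9/2}.$$
*Then there is a collapse point with $t_*$ in the interior of $I$.*

*Proof.* Let $x_0=0$, and fix $\chi\in C_c^\infty(D_{4\rho})$ equal to $1$ near $\overline{D_{3\rho}}$. Then $v=\chi(1-y)$ belongs to $W^{1,\infty}(I;\mathcal H)\cap H^1(I;H^1)\cap L^\infty(I;W^{2,6})$. Moreover,
$$b=k+\mathcal L\mu,\qquad\mathcal L\mu:=\mu+N(\chi\Delta\mu).\tag{5.4}$$
The values of $\mathcal L$ are harmonic near $\overline{D_{3\rho}}$. Thus $\mathcal L$ is bounded from $H^1(\Omega)$ to $C^1(\overline{D_{3\rho}})$, and $b(t)$ is bounded in the latter space. Outside $D_{3\rho}$ we redefine $b:=b_0$.

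**Step 1: extinction.** By (2.4),
$$N\partial_tv-\Delta v+b=m\,\mathbf 1_{\{v=0\}}\ge0\quad\text{in }D_{3\rho}.\tag{5.5}$$
Consequently, for all $\phi\in\mathcal K$ supported in $D_{3\rho}$,
$$(\partial_tv,v-\phi)_*+(\nabla v,\nabla(v-\phi))+\int b\,(v-\phi)\le0.\tag{5.6}$$
For small $\varepsilon_2$, Theorem 3.4 applies to $v/b_0$. It yields $t_*$ and $x_*\in D_\rho$, and $\|v(t)\|_*$ is comparable to $(t_*-t)^{9/8}$ for $t<t_*$. The choice $\phi=0$ shows that $v=0$ in the rest of $I$.

Lemma 2.1(iv) gives $\|\partial_tv+v/(t_*-t)\|_*\to0$. Hence
$$\|\partial_tv(t)\|_*\to0\quad\text{as }t\nearrow t_*.\tag{5.7}$$

**Step 2: the profile.** Define
$$\beta(t):=\frac1{t_*-t}\int_t^{t_*}b(x_*,s)\,ds .$$
Then $|\beta-b_0|\le\varepsilon_2b_0$. By (5.4), the continuity of $k$, and Lemma 2.1(iv),
$$(t_*-t)\beta'(t)=\beta(t)-b(x_*,t)\to0.\tag{5.8}$$
This proves (b).

Let $\tilde v:=v/\beta$ and $\tilde b:=b/\beta$, extended by $0$ and $1$, respectively, for $t\ge t_*$. By (5.6), this pair satisfies (3.6) with the right-hand side
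$$|\beta'/\beta|\,\|\tilde v\|_*\|\tilde v-\phi\|_*=o(1)\,\|\tilde v\|_*^{1/9}\|\tilde v-\phi\|_* .$$
We restart Theorem 3.4 at a time $t'$ close to $t_*$, with center $x_*$ and scale $(t_*-t')^{1/4}$. We may take $\varepsilon=C\varepsilon_2\le\varepsilon_1$. By (5.8) and the bound for $\nabla b$, we may take $\delta$ as small as we wish.

By Remark 3.5, the new extinction time is $t_*$. The new center is $x_*$, since $\ell^{-9/2}\|F_{x_*,\ell}-F_{z,\ell}\|_*\to\sqrt2\,\|F\|_*$ as $\ell\searrow0$ for $z\ne x_*$. As $\delta$ is arbitrary,
$$\|\tilde v(t)-F_{x_*,(t_*-t)^{1/4}}\|_*=o\big((t_*-t)^{9/8}\big).$$

By (5.8), $\beta(t_*+\ell^4s)/\beta_\ell\to1$ locally uniformly in $s<0$. Likewise, $b_\ell:=b(x_*+\ell x,t_*+\ell^4s)/\beta_\ell$ is bounded and tends to $1$ locally uniformly in $\mathbb R^3\times(-\infty,0)$. Since $\|v_\ell(s)\|_*\le C|s|^{9/8}$, the difference $w_\ell:=v_\ell-V$ tends to zero in $\mathcal H$, uniformly on every interval $[-\Lambda,0)$.

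We now derive (3.7) from (5.6) for $v_\ell$ and $V$. Its last term is absent, and $\delta$ is replaced by the supremum of $|b_\ell(\cdot,s)-1|$ over $\{V(s)>0\}$. Integration in time and dominated convergence give
$$\sup_{-\Lambda\le s<0}\|w_\ell(s)\|_*^2+\int_{-\Lambda}^0\big(\|\nabla w_\ell\|^2+\|w_\ell\|_1\big)\,ds\to0.\tag{5.9}$$

**Step 3: the support.** Let $z\in\overline{D_{2\rho}}\setminus\{x_*\}$. Fix a small $\rho'$ with $\overline{D_{2\rho'}(z)}\subset D_{3\rho}\setminus\{x_*\}$. By (5.7), the averages of $m=b+N\partial_tv$ over $\partial D_s(z)$, $\rho'<s<2\rho'$, are at least $b_0/2$ for $t<t_*$ close to $t_*$. By (5.9),
$$U\big(D_{2\rho'}(z),[t_*-\ell^4,t_*]\big)=o(\ell^9).$$
Lemma 4.1, with $h=\ell^4/2$ and $\ell$ small, shows that $v$ vanishes near $(z,t_*)$. A finite covering argument proves (a).

**Step 4: strong convergence.** Since $\partial_tv=0$ a.e. in $\{v=0\}$, testing (5.5) with $\partial_tv$ gives
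$$\|\partial_tv\|_*^2+\frac d{dt}\int\Big(\frac12|\nabla v|^2+\beta_\ell v\Big)=\int(\beta_\ell-b)\,\partial_tv.\tag{5.10}$$
Let $t\in t_*+\ell^4J$. By Step 3, there are radii $a_\ell\to0$ such that $\operatorname{supp}v(t)\subset D_{a_\ell}(x_*)$. Let $g$ be the product of $\beta_\ell-b$ with a standard cutoff function between $D_{a_\ell}(x_*)$ and $D_{2a_\ell}(x_*)$. Then $\|g\|_\infty+\|\nabla g\|_3\to0$, uniformly for these times.

Apply Lemma 4.2 to $v/b_0$, with $n=N\partial_tv/b_0$. The right-hand side of (5.10) equals $\int g\,\Pi\,\partial_tv$, and its modulus is at most
$$C\big(\|g\|_\infty+\|\nabla g\|_3\big)\|\nabla\Pi\|\,\|\partial_tv\|_*=o(1)\,\|\partial_tv\|_*^2 .$$
Therefore $E_\ell:=\int(\frac12|\nabla v_\ell|^2+v_\ell)$ satisfies $E_\ell'=-(1+o(1))\|\partial_sv_\ell\|_*^2$ on $J$. The corresponding energy $E$ of $V$ satisfies $E'=-\|\partial_sV\|_*^2$.

By (5.9), $E_\ell\to E$ in $L^1(J)$. Since $E_\ell$ is monotone, $E$ is continuous and $J$ is arbitrary, the convergence is locally uniform. In view of (3.3),
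$$E_\ell-E\ge\frac12\|\nabla w_\ell\|^2+\kappa\int_{\{V=0\}}w_\ell-(\partial_sV,w_\ell)_*,$$
and (5.1) follows.

We also obtain $\int_J\|\partial_sv_\ell\|_*^2\to\int_J\|\partial_sV\|_*^2$. Thus $\partial_sv_\ell\to\partial_sV$ strongly in $L^2(J;\mathcal H)$. As $m_\ell=b_\ell+N\partial_sv_\ell$ and $\nabla b_\ell=O(\ell)$ in $O$, this proves (5.2).

Finally, $m_\ell\mathbf 1_{\{v_\ell>0\}}=\Delta v_\ell\to\Delta V$ in distributions. Since $M\ne0$ a.e., every weak-star limit of $\mathbf 1_{\{v_\ell>0\}}$ equals $\mathbf 1_{\{V>0\}}$. For characteristic functions, this implies (5.3). $\square$

We can now prove the main result.

**Theorem 5.3.** *Assume* **(A1)**–**(A3)**, *and let $T'\in(0,T]$. There is an open and dense subset of $\mathcal Y$ such that, for every $y_0$ in this subset, the solution has a collapse point with $0<t_*<T'$.*

*Proof.* Smooth functions $\check y\in\mathcal Y$ with $\|\check y\|_\infty<1$ and zero normal derivative are dense in $\mathcal Y$. Indeed, one can contract a given datum toward $c_0$ and apply the Neumann heat semigroup. It suffices to approximate such a $\check y$ by interior points of the set of data that have a collapse point before time $T'$. We assume that $0\in\Omega$.

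**Step 1: insertion of a pure ball.** Choose $\eta:[0,\infty)\to[0,1]$, smooth on $[1,\infty)$, such that $\eta=1$ exactly on $[0,1]$, $\eta(s)=1-(s-1)^2$ on $[1,3/2]$, and $\eta=0$ on $[2,\infty)$. Fix $\psi\in C_c^\infty(\Omega\setminus\{0\})$ with $\int\psi=1$. Put
$$\hat y:=\check y+(1-\check y)\,\eta(|x|/a)-c_a\psi,$$
where $c_a=O(a^3)$ restores the mean value. For small $a$, we have $\hat y\in\mathcal Y\cap W^{2,\infty}(\Omega)$ and
$$\min\hat y>-1,\qquad\{\hat y=1\}=\overline{D_a},\qquad\|\hat y-\check y\|_{H^1}=O(a^{1/2}).$$

Let $\hat\mu:=-\Delta\hat y+f_2'(\hat y)-u(0)$ outside $D_a$, and extend it harmonically to $D_a$. Then $\hat\mu\in H^1(\Omega)$. On $\partial D_a$, the exterior trace of $-\Delta\hat y$ is $2(1-\check y)/a^2$. By the maximum principle, for small $a$,
$$\hat m:=\hat\mu+u(0)-f_2'(\hat y)\ge2a^{-2}\min(1-\check y)-2\|u\|_\infty>0\quad\text{in }D_a .$$

Fix such an $a$, and put $b_0:=\hat m(0)$, $b_1:=b_0/2$ and $K:=\|\nabla\hat\mu\|+1$. With $\rho_0$ from Lemma 4.1, choose $\rho<\min\{\rho_0,a/6\}$ such that $|\hat m-b_0|\le\varepsilon_2b_0/2$ in $D_{6\rho}$. Let $\chi$ and $\mathcal L$ be as in (5.4).

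**Step 2: control of the chemical potential.** We claim that some $\gamma\in(0,1)$ has the following property. Consider any solution, at a time at which Lemma 2.1(iii) applies and
$$t\le\gamma,\qquad\|y(t)-\hat y\|_{-1}\le\gamma,\qquad S(t)\le\|\nabla\hat\mu\|+\gamma.\tag{5.11}$$
Then

- $y(t)>-1$ in $\Omega$;
- the average of $m(t)$ over every sphere in $D_{6\rho}$ of radius at least $\rho/4$ is at least $b_1$;
- $|k(t)+\mathcal L\mu(t)-b_0|\le\varepsilon_2b_0$ in $D_{3\rho}$.

To see this, take time slices $(y_n,\mu_n)$ satisfying (5.11) with $\gamma_n\to0$. Then $y_n\to\hat y$ uniformly and weakly in $W^{2,6}$. By (2.4), every weak $H^1$ limit of $\mu_n$ agrees with $\hat\mu$ outside $D_a$, and its Dirichlet integral does not exceed that of $\hat\mu$.

Dirichlet's principle shows that the limit is $\hat\mu$ and that the convergence is strong. Since $\mathcal L\hat\mu=\hat\mu$, the three properties hold for large $n$. This proves the claim.

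**Step 3: insertion of a droplet.** Let $c_1:=b_0\int F$, and let $\zeta\in C_c^\infty(\mathbb R^3;[0,1])$ equal $1$ on $D_R$. For small $\ell$, define
$$y_0^\ell:=\hat y-b_0F_{0,\ell}+c_1\ell^5\psi\in\mathcal Y,$$
$$m_0^\ell:=\hat m+\zeta(x/\ell)\big(b_0M(x/\ell)-\hat m\big)-c_1\ell^5\Delta\psi .$$
By Lemma 3.1, this pair satisfies (2.4). As $y_0^\ell>-1$ has zero normal derivative, the pair satisfies (2.2) as well. Moreover, $y_0^\ell\to\hat y$ in $C^1(\overline\Omega)$, and $\|m_0^\ell-\hat m\|_{H^1}=O(\ell^{1/2})$. Thus $\mu_0^\ell:=m_0^\ell-u(0)+f_2'(y_0^\ell)$ tends to $\hat\mu$ in $H^1(\Omega)$.

For all small $\ell$, we therefore have $R\ell\le\rho/2$, $3\ell^4<\min\{\gamma,T'\}$, and
$$e^{6c\ell^4}\big(1+\|\nabla\mu_0^\ell\|\big)<1+\|\nabla\hat\mu\|+\gamma.\tag{5.12}$$
By Lemma 2.1(ii), the solution $y^\ell$ starting from $y_0^\ell$ satisfies (5.11) on $[0,3\ell^4]$, with $\|y^\ell-\hat y\|_{-1}\le\gamma/2$.

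If $\rho\le|z|\le5\rho$, then $y_0^\ell=1$ in $D_{\rho/2}(z)$. The bounds for $S$ and $\|y^\ell\|_{H^1}$ then give $U(D_{\rho/2}(z),[0,3\ell^4])=O(\ell^4)$. For small $\ell$, the second part of Lemma 4.1 yields
$$y^\ell=1\quad\text{in }\{\rho\le|x|\le5\rho\}\times[0,3\ell^4].\tag{5.13}$$

**Step 4: nearby data.** Fix such an $\ell$. By continuity, there is $h\in(0,\ell^4/2)$ with
$$\|b_0^{-1}\chi(1-y^\ell(2h))-F_{0,\ell}\|_*<\varepsilon_2\ell^{9/2}.\tag{5.14}$$
Let $y_{0,n}\to y_0^\ell$ in $\mathcal Y$, with solutions $y_n$ and speeds $S_n$. Lemma 2.1(i), identity (2.3) and the lower semicontinuity of $\mathcal E$ give
$$\limsup_{n\to\infty}\int_0^hS_n^2\,dt\le\int_0^h\|\partial_ty^\ell\|_{-1}^2\,dt .$$
By Lemma 2.1(ii) and (5.12), $y_n$ satisfies (5.11) a.e. in $(h,3\ell^4)$ for large $n$.

By (5.13) and Lemma 2.1(i), the quantity $U(D_{\rho/2}(z),[h,3\ell^4])$ for $y_n$ tends to zero, uniformly for $2\rho\le|z|\le4\rho$. The first part of Lemma 4.1 shows that, for large $n$,
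$$y_n=1\quad\text{in }\{2\rho\le|x|\le4\rho\}\times[2h,3\ell^4].$$
Also, (5.14) holds for $y_n$. In view of Step 2 and (5.4), Proposition 5.2 applies with $t_0=2h$ and $\ell_0=\ell$. Hence $y_0^\ell$ is an interior point, as required. $\square$

**Corollary 5.4.** *Assume* **(A1)**–**(A3)**.

(i) *At a collapse point, $\mu$ has no essential limit. For $t<t_*$ close to $t_*$ and some $c>0$,*
$$\frac1{t_*-t}\int_t^{t_*}\|\partial_ty\|_p\,ds\ge c\,(t_*-t)^{\frac3{4p}-\frac12}\qquad(3/2<p\le\infty),$$
$$\frac1{t_*-t}\int_t^{t_*}\|\nabla\mu\|_p\,ds\ge c\,(t_*-t)^{\frac3{4p}-\frac14}\qquad(3<p\le\infty).$$

(ii) *For a residual set of data in $\mathcal Y$, there are infinitely many collapse times accumulating at zero.*

(iii) *There is a dense subset of $\mathcal Y$, consisting of smooth data with $\|y_0\|_\infty<1$ and zero normal derivative, for which the deep quench approximations of [8] behave as follows. For some $t_*\in(0,T)$ and all $t_0\in(0,t_*)$, $p>3/2$ and $\gamma\in(0,1)$,*
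$$\|\partial_ty^\alpha\|_{L^\infty(t_0,t_*;L^p(\Omega))}\to\infty,\qquad\|\mu^\alpha\|_{L^\infty(t_0,t_*;C^{0,\gamma}(\overline\Omega))}\to\infty\qquad\text{as }\alpha\searrow0,$$
*where the value $+\infty$ is allowed for the norms.*

*Proof.* Let $\ell=(t_*-t)^{1/4}$. By (5.1), $\int_t^{t_*}\|\partial_ty\|_p\,ds\ge\|v(t)\|_p\ge c\,\ell^{2+3/p}$. The rest of (i) follows from (5.2), because $M$ is nonconstant while $k$ is continuous with bounded gradient. For the same reason, $\mu\notin L^\infty(t_0,t_*;C^{0,\gamma}(\overline\Omega))$.

For (ii), intersect the sets given by Theorem 5.3 for $T'=T/n$, $n\in\mathbb N$.

For (iii), intersect the open dense set of Theorem 5.3 with the dense set of smooth data used in its proof. By [8, Thm. 3.3] and uniqueness, $y^\alpha\to y$ in $C^0([0,T];L^2(\Omega))$ and $\mu^\alpha\rightharpoonup\mu$ in $L^2(0,T;H^1(\Omega))$. A bound along a subsequence would pass to the limit, which has just been excluded. $\square$

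## 6 Blow-up for fractional operators

In this section, **(A1)**–**(A3)** are replaced by the following assumptions.

**(A4)** $A$ is the Dirichlet and $B$ the Neumann realization of $-\Delta$, $r>3/8$, $\sigma>0$, and $\tau=0$. If $r<1/2$, then $\Omega$ is star-shaped.

**(A5)** $u=0$, and $f_2(y)=-\theta y^2/2$ with $\theta>0$.

**Theorem 6.1.** *Assume* **(A4)**–**(A5)**. *There is $\varepsilon>0$ such that the following holds whenever $y_0\in D(B^\sigma)$, $|y_0|\le1$ and $0<\|1-y_0\|+\|B^\sigma y_0\|\le\varepsilon$. The solution reaches the state $y\equiv1$ at a first time $t_*\in(0,T)$, and*
$$\partial_ty\notin L^\infty(t_0,t_*;L^2(\Omega))\qquad\text{for every }t_0\in(0,t_*).$$

*Proof.* Put $v:=1-y$, $a:=2r$ and $\|w\|_{-r}:=\|A^{-r}w\|$. Then $\mu=A^{-a}\partial_tv$. The variational inequality of [7] reads
$$(B^\sigma v,B^\sigma(v-\phi))+(\mu+\theta-\theta v,v-\phi)\le0\qquad\forall\phi\in D(B^\sigma),\ 0\le\phi\le2.\tag{6.1}$$
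By compactness, $\theta\|w\|^2\le\frac12\|B^\sigma w\|^2+C\|w\|_{-r}^2$ for $w\in D(B^\sigma)$. The arguments for (2.3) and Lemma 2.1(ii) therefore apply to
$$E:=\frac12\|B^\sigma v\|^2+\theta\|v\|_1-\frac\theta2\|v\|^2,\qquad S:=\|\partial_tv\|_{-r}=\|A^r\mu\|.$$
They show that $E'=-S^2$, that $e^{-ct}S(t)$ is nonincreasing, and that $\partial_tv\in L^2(t_0,T;D(B^\sigma))$ for $t_0>0$.

**Step 1: extinction.** Let $\Sigma:=\|B^\sigma v\|^2+\theta\|v\|_1$. Again by compactness, $\theta\|v\|^2\le\frac12\|B^\sigma v\|^2+C\|v\|_1^2$. As long as $\|v\|_1$ is small, we thus have $\theta\|v\|^2\le\Sigma/2$ and $E\ge\Sigma/4$. Since $E$ decreases and $\|v\|_1$ is continuous, this remains true on $[0,T]$ if $\varepsilon$ is small.

Taking $\phi=0$ in (6.1) gives
$$\frac12\frac d{dt}\|v\|_{-r}^2=(\mu,v)\le-\Sigma+\theta\|v\|^2\le-\frac\theta2\|v\|_1.\tag{6.2}$$
As $D(A^r)\subset L^4(\Omega)$ and $0\le v\le2$, we have $\|v\|_{-r}^2\le C\|v\|_1^{3/2}$. For small $\varepsilon$, it follows that $v$ vanishes at a first time $t_*\in(0,T)$. By (6.2), $\|\mu(t)\|_\infty\ge\theta/2$ for almost every $t<t_*$.

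**Step 2: a limit at the extinction time.** Suppose that $\partial_tv$ is bounded in $L^2(\Omega)$ on some interval $(t_0,t_*)$. Then $\mu$ is bounded there in $D(A^a)$, which embeds compactly in $L^\infty(\Omega)$ because $a>3/4$. The lower bound for $\|\mu\|_\infty$ implies that $S_*:=\lim_{t\nearrow t_*}S(t)>0$.

Along a sequence of times, $v(t)/(t_*-t)$ converges to some $g\ge0$, weakly in $L^2(\Omega)$ and strongly in the norm $\|\cdot\|_{-r}$. The regularity of $\partial_tv$ gives $\|v\|^2+\|B^\sigma v\|^2=o(t_*-t)$. Since $E(t)=\int_t^{t_*}S^2\,ds$, we obtain
$$\theta\|v(t)\|_1=(S_*^2+o(1))(t_*-t).$$
Put $G:=A^{-a}g$. Integrating the first inequality in (6.2) over $(t,t_*)$, we find
$$(G,g)=\|g\|_{-r}^2\ge S_*^2=\theta\int_\Omega g>0.$$

Next, average (6.1) over $(t,t_*)$ for a fixed $\phi\in C_c^\infty(\Omega;[0,2])$, and pass to the limit. The averages of $\mu$ converge to $-G$, and we obtain $(\theta-G,\phi)\ge0$. Thus $G\le\theta$. Together with the preceding inequality, this gives
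$$G=\theta\quad\text{a.e. in }\{g>0\}.\tag{6.3}$$

**Step 3: contradiction.** If $a\ge1$, then $G\in H^2(\Omega)$, and $\Delta G=0$ a.e. in $\{G=\theta\}$. By (6.3), $0=(g,AG)=\|A^{(a+1)/2}G\|^2$. This contradicts $g\ne0$.

Now let $3/4<a<1$, and let $\Omega$ be star-shaped with respect to the origin. Extend $g$ by zero and put $g_\lambda(x):=\lambda^{-3}g(x/\lambda)$ for $1/2<\lambda<1$. We have $A^{-a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-tA}\,dt$, and the Dirichlet heat kernel of $\Omega$ dominates that of $\lambda\Omega$. Since $g_\lambda\ge0$, scaling yields
$$\|g_\lambda\|_{-r}^2\ge\lambda^{2a-3}\|g\|_{-r}^2.\tag{6.4}$$
On the other hand,
$$\|g_\lambda\|_{-r}^2-\|g\|_{-r}^2=2\int_\Omega g(x)\big(G(\lambda x)-G(x)\big)\,dx+\|g_\lambda-g\|_{-r}^2 .$$
The integral is $o(1-\lambda)$, because $G\in H_0^1(\Omega)$ and $g\nabla G=0$ by (6.3). The last term is $O((1-\lambda)^{2a})$, by interpolation between $\|g_\lambda-g\|\le C$ and $\|g_\lambda-g\|_{H^{-1}(\Omega)}\le C(1-\lambda)$. As $2a>1$ and $2a-3<0$, this contradicts (6.4) for $\lambda\nearrow1$. $\square$

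**Remark 6.2.** Theorem 6.1 applies to constant data slightly smaller than $1$. These belong to $D(B^{2\sigma})$ and are admissible in [8, Thm. 3.3]. As in Corollary 5.4, it follows that $\|\partial_ty^\alpha\|_{L^\infty(t_0,t_*;L^2(\Omega))}\to\infty$ as $\alpha\searrow0$. Thus the assumption $\tau>0$ cannot be removed from (1.4) for any $r>3/8$ and $\sigma>0$, even if an initial time interval is discarded.
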